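\documentclass[]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,titlesec}
\titleformat{\section}{\large\bf}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\bf}{\thesubsection}{1em}{}[.]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\sD}{\mathsf D}
\newcommand{\sF}{\mathsf F}
\newcommand{\sM}{\mathsf M}
\newcommand{\PV}{\mathrm{PV}\!\!}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Prob}{Prob}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf\large Large deviations at speed $N^2L$ for spectral determinants and level counting\\ of Schr\"odinger operators with matrix white noise}
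\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint moments $\overline{|\det(\mathcal H-E)|^q\,e^{h\cN(E)}}$, $q\ge0$. Here $\mathcal H$ is the Dirichlet Schr\"odinger operator on an interval of length $L$ whose potential is an $N\times N$ GOE, GUE or GSE white noise, with no added scalar noise, and $\cN(E)$ counts the levels below $E$. For $q$ and $h$ of order $N$ we prove that the logarithm of the moments is $\frac\beta2N^2L\,(\Sigma+o(1))$ when $N$ and $L$ tend to infinity in any manner. The rate $\Sigma$ is the same in the three symmetry classes and is given by periods of an elliptic curve. It yields the exact rate functions for the number of levels, for the upper tail of the determinant, and for the event that no level lies below $E$. The last one vanishes at the spectral edge as $(E-E^*)^{11/4}$, in place of the cubic law of a single Gaussian matrix. For $E>E^*$ the moments of the determinant have a second order transition at a value of $q$ proportional to $N$. In the phase where the associated Dyson Brownian motion carries a current we determine the generalised Lyapunov exponent up to a bounded error, and for $E>E^*$ and bounded $q,h$ up to $o(1)$. The proofs use no free fermion structure.
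\end{abstract}

\section{Introduction}

A one-dimensional Schr\"odinger operator with an $N\times N$ random potential describes a disordered wire with $N$ channels. It is also the Hessian of an elastic string in an $N$-dimensional random medium, where moments of the determinant count equilibria and negative levels count unstable directions \cite{FLRT,BBM,FLO}. For a single Gaussian matrix, rare values of such quantities are governed by the Coulomb gas of the eigenvalues \cite{BG}. This gives, at speed $N^2$, the probability that the matrix is positive \cite{DM} and the distribution of its index \cite{MNSV}. An operator with spatial structure has no such description. For Gaussian band matrices there is a large deviation upper bound \cite{Gui}, with a rate function that is not explicit. In this paper we solve these problems exactly for a long wire with many channels.

We consider
\be\label{model}
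\mathcal H=-\frac{d^2}{d\tau^2}+\frac{dB}{d\tau},\qquad \tau\in[0,L],
\ee
with Dirichlet boundary conditions. Here $B$ is a Brownian motion on real symmetric, complex Hermitian or quaternion self-dual $N\times N$ matrices ($\beta=1,2,4$), and $B(\tau)$ has density proportional to
\[
\exp\Big(-\frac{\Tr B^2}{4T\tau}\Big),\qquad T=\frac2{\beta N}.
\]
For $\beta=4$, traces, determinants and multiplicities count each Kramers pair once. The operator is defined by the form $\int|\psi'|^2-2\Re\int\psi'^*B\psi$ on $H_0^1$. For $\beta=1$ it is the continuum model of Fyodorov, Le Doussal and Ossipov \cite{FLO} with $c=0$ and $\tilde J^2=2$. Other values of $\tilde J$ follow by rescaling $\tau$ and $E$. At $N=\infty$ the spectrum begins at
\[
E^*=-3\cdot2^{-2/3}.
\]

Let $\Psi$ be the matrix solution of $\mathcal H\Psi=E\Psi$ with $\Psi(0)=0$, $\Psi'(0)=I$. As in \cite{Oss,FLO}, the regularised determinant is $\det(\mathcal H-E)=\det\Psi(L)$. Let $\cN_L$ be the number of levels below $E$. Our aim is to compute
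\be\label{Y}
Y_L(q,h)=\overline{|\det(\mathcal H-E)|^q\,e^{h\cN_L}},\qquad \Lambda_N(q,h)=\lim_{L\to\infty}\frac1L\log Y_L(q,h),\qquad q\ge0,\ h\in\R,
\ee
where the bar denotes the average over $B$. The limit exists by Lemma~\ref{lem:bc} below, and $\Lambda_N(q,0)$ is the generalised Lyapunov exponent.

For $N=1$ this exponent was analysed in \cite{FLRT}. For large $N$, Ref.~\cite{FLO} related it to the Dyson Brownian motion in a cubic potential of Allez and Dumaz \cite{AD}, and derived large deviations at speed $NL$. Those deviations are produced entirely by an additional scalar noise of strength $c>0$. For $c=0$ the growth rate found there is linear in $q$, so the deviations caused by the matrix disorder itself remained undetermined.

There has been much progress since. For $\beta=2$, Fyodorov and Le Doussal \cite{FL} mapped the Dyson gas to free fermions. This reduces the counting statistics, the probability that $\cN_L=0$ and the generalised Lyapunov exponents to one-particle problems. For $\beta=1,4$ the particles interact. In all three classes Fyodorov \cite{F} found the density of states and the sum of the Lyapunov exponents at finite $N$, which correspond to the first derivatives of $\Lambda_N$ at the origin. For the individual exponents see Grabsch \cite{Gr}. To our knowledge the rate functions at speed $N^2L$ had not been obtained for $\beta=1,4$.

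\medskip\noindent{\bf The growth rate.}
For real $\kappa$ put
\be\label{V}
b(x)=\tfrac12(x^2+E),\qquad V(x)=b(x)^2-(1+\kappa)x .
\ee
For $w=\nu+i\pi j$ with $\nu\in\R$ and $j\ge0$, define functions $p,\rho\ge0$ on $\R$ and a period $\cA$ by
\be\label{y}
y(x)=\sqrt{V(x)+w}=p(x)+i\pi\rho(x),\qquad \cA(w)=\PV\int_\R\big(y(x)-b(x)\big)\,dx .
\ee
Here PV refers to a symmetric cutoff at infinity. There is exactly one real $w$ for which $\int\rho=1$. We denote by $\theta_c(\kappa)$ the real part of $\cA$ at that point. Given $(\kappa,\theta)$ we choose $w$ as follows (see Section~\ref{sec:profile}).
\begin{itemize}
\item {\it Flowing phase}, $\theta>\theta_c(\kappa)$: $w$ is the unique solution of $\cA(w)=\theta+i\pi$ with $j>0$.
\item {\it Confined phase}, $\theta\le\theta_c(\kappa)$: $w$ is the real point just described, so that $j=0$.
\end{itemize}
In both phases $\rho$ is a probability density, and we set
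\be\label{Sigma}
\Sigma(\kappa,\theta)=\nu+\frac{2\pi^2}3\int\rho^3\,dx,\qquad \gamma(\kappa,\theta)=\PV\int x\rho\,dx .
\ee
Since $\pi^3\rho^3=\frac32\pi jp-\Im y^3$, these are complete elliptic integrals on the curve $y^2=V(x)+w$. In the confined phase $\Sigma$ does not depend on $\theta$, and we call its value $\Sigma_c(\kappa)$.

\begin{theorem}\label{th:main}
Let $\beta\in\{1,2,4\}$, $E,\theta\in\R$ and $\kappa\ge0$. Put $q=\frac\beta2N\kappa$ and $h=\frac\beta2N\theta$. As $N\to\infty$ and $L\to\infty$, with no condition on their relative size,
\[
\frac2{\beta N^2L}\log Y_L(q,h)\longrightarrow\Sigma(\kappa,\theta).
\]
\end{theorem}

In the flowing phase we obtain a much more precise result. Put
\be\label{X}
X=\frac12\iint\Big(\frac{\rho(x)-\rho(x')}{x-x'}\Big)^2dx\,dx' .
\ee

\begin{theorem}\label{th:sharp}
With the same notation, uniformly for $(\kappa,\theta,E)$ in compact subsets of the flowing phase with $\kappa\ge0$, for large $N$ and all $L\ge3$,
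\[
\log Y_L(q,h)=L\Big[\frac\beta2N^2\,\Sigma+\Big(1-\frac\beta2\Big)N(\gamma-X)\Big]+O(L+N^2).
\]
In particular the bracket equals $\Lambda_N(q,h)$ up to a bounded error.
\end{theorem}

The next theorem gives the rate functions. Its limits are taken as in Theorem~\ref{th:main}.

\begin{theorem}\label{th:rates}
Let $\beta\in\{1,2,4\}$ and $E\in\R$.

(a) The variable $\cN_L/(NL)$ satisfies a large deviation principle with speed $\frac\beta2N^2L$. The rate function is $I(j)=j\theta-\Sigma(0,\theta)$ for $j\ge0$, where $\theta=\Re\cA(\nu+i\pi j)$, with $\kappa=0$ and $\nu$ fixed by $\int\rho=1$.

(b) For ${\sf e}>\gamma(0,0)$,
\[
\frac2{\beta N^2L}\log\Prob\big(\log|\det(\mathcal H-E)|\ge {\sf e}NL\big)\longrightarrow-\max_{\kappa\ge0}\big[\kappa{\sf e}-\Sigma(\kappa,0)\big].
\]

(c) We have $\frac2{\beta N^2L}\log\Prob(\cN_L=0)\to-\Phi(E)$, where
\be\label{Phi}
\Phi(E)=I(0)=\min_{\varrho\ge0,\ \int\varrho=1}\int\Big[\Big(\frac{(x^2+E)^2}4-x\Big)\varrho+\frac{\pi^2}3\varrho^3\Big]dx .
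\ee
This function vanishes for $E\le E^*$. As $E\downarrow E^*$ one has $\Phi(E)\sim C_*(E-E^*)^{11/4}$, with the constant $C_*>0$ of \eqref{Cstar}.

(d) For $E>E^*$ there is a number $\kappa_c\in(0,\infty)$ such that $(\kappa,0)$ is flowing for $0\le\kappa<\kappa_c$ and confined for $\kappa\ge\kappa_c$. The function $\Sigma_c$ is analytic on $\kappa\ge0$, and $\Sigma(\kappa,0)-\Sigma_c(\kappa)$ is asymptotic to a positive multiple of $(\kappa_c-\kappa)^2$ as $\kappa\uparrow\kappa_c$.
\end{theorem}

We shall see that $\partial_\theta\Sigma=j$. Part (d) therefore means that beyond $q=\frac\beta2N\kappa_c$ the moments of the determinant are carried by samples in which all but $o(NL)$ of the levels lie above $E$.

Our last result concerns moments of fixed order inside the spectrum. For $E>E^*$ let $z_0$ be the root of $z^3+Ez=1$ in the upper half-plane, and put, with the principal square root,
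\be\label{z0}
w_0=z_0-\frac1{4z_0^2},\qquad g_0=z_0-i\sqrt{-(3z_0^2+E)/2}.
\ee

\begin{theorem}\label{th:gauss}
Let $\beta\in\{1,2,4\}$, $E>E^*$ and $\zeta=q+ih/\pi$. Uniformly for bounded $q\ge0$ and bounded $h$,
\be\label{gauss}
\Lambda_N(q,h)=-N\Re(\zeta w_0)+\Big(\frac2\beta-1\Big)\Re(\zeta g_0)+\frac1\beta\Big[\frac{|\zeta|^2}{2|z_0|^2}-\Re(\zeta^2g_0)\Big]+O(N^{-1/3}).
\ee
\end{theorem}

The first term of \eqref{gauss} is the one found in \cite{FLO}, and both linear terms describe typical values, for which \cite{F} has finite $N$ formulas. The quadratic term is the first nonlinear contribution of the matrix disorder. We do not treat negative $q$, the lower tail of the determinant, or $c>0$.

\medskip
Let us describe the idea of the proof. The eigenvalues of the Riccati matrix $\Psi'\Psi^{-1}$ form a Dyson gas on the circle $\hat\R=\R\cup\{\infty\}$. Their sum drives the determinant and their current counts the levels. Dyson Brownian motion has a known hydrodynamic action \cite{Mat,GZ,DKM}. If the optimal density $\rho$ and current $j$ do not depend on $\tau$, as in the additivity principle \cite{BD}, it suggests maximising
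\[
\theta j-\PV\int\Big[\frac{(j-2b\rho)^2}{4\rho}+\frac{\pi^2}3\rho^3-(1+\kappa)x\rho\Big]dx .
\]
This leads to \eqref{y} and \eqref{Sigma}. For $\beta=2$ and $j=\kappa=0$ it is the semiclassical energy of the Fermi gas of \cite{MP,FL}. The correction \eqref{X} is familiar from collective field theory \cite{AJL}.

The proof does not go through hydrodynamics. In the spirit of \cite{DV}, we conjugate the tilted generator into a symmetric operator plus a transport along the velocity field $j/\rho$. The symmetric part is bounded by completing a square with an explicit vector field. This gives a finite $N$ version, accurate to relative order $N^{-2}$, of Voiculescu's expression of the free Fisher information by $\int\rho^3$ \cite{Voi}. The bound is matched by the image of the circular ensemble under the quantile map of $\rho$, a measure which the transport preserves exactly.

Section~\ref{sec:riccati} carries this out and proves Theorem~\ref{th:sharp}. Section~\ref{sec:rates} derives the other theorems. Two lemmas are proved in the appendices. Constants denoted by $C$ never depend on $N$ or $L$.

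\section{The flowing phase: matrix Riccati method}\label{sec:riccati}

\subsection{General formalism}
Let $\sM_\tau$ be the transfer matrix at energy $E$, acting on $\binom\psi{\psi'}$. For a $2N\times N$ matrix $\sF=\binom\Psi{\Psi'}$ put $\vol\sF=\det(\sF^*\sF)^{1/2}$. We call $\sF$ a frame if it has full rank and $\Psi^*\Psi'$ is self-adjoint. The matrix $\mathcal U=(\Psi'+i\Psi)(\Psi'-i\Psi)^{-1}$ is then unitary. Its eigenvalues $e^{i\alpha_k}$ are related to the eigenvalues $x_k$ of $Z=\Psi'\Psi^{-1}$ by
\[
x=\cot(\alpha/2),\qquad 0<\alpha<2\pi .
\]
This identifies $\hat\R^N$ with a torus. Let $\Delta=\prod_{k<l}|x_k-x_l|$ and
\[
\varpi=\prod_k(1+x_k^2)^{-(2+\beta(N-1))/4}.
\]
The measure $\varpi^2\Delta^\beta dx$ is proportional to the circular $\beta$-ensemble, which we denote by $P_\circ$.

Let $\sF_\alpha$ be the frame with $\Psi=\diag\sin(\alpha_k/2)$ and $\Psi'=\diag\cos(\alpha_k/2)$. Let $2\pi\Theta_\tau$ be the increment of $\arg\det\mathcal U$ along $\sM_{\tau'}\sF_\alpha$, $0\le\tau'\le\tau$, and define
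\[
u_\tau(\alpha)=\overline{\vol(\sM_\tau\sF_\alpha)^q\,e^{h\Theta_\tau}} .
\]

\begin{lemma}\label{lem:bc}
The function $u_\tau$ is positive, symmetric and smooth on the torus, and $u_0=1$. If $0\le q\le KN$, $|h|\le KN$, $|E|\le K$ and $L\ge3$, then with $C=C(K)$
\be\label{bc}
e^{-CN^2}\max u_{L-2}\ \le\ Y_L(q,h)\ \le\ e^{CN^2}\int u_L\,dP_\circ .
\ee
Moreover the limit in \eqref{Y} exists.
\end{lemma}

The proof is in Appendix~\ref{app:bc}. Now put
\[
F_\tau=u_\tau\prod_k(1+x_k^2)^{q/2}e^{h\alpha_k/2\pi}.
\]
This is the average of $\vol^q\exp(\frac h{2\pi}\arg\det\mathcal U)$ for the evolution started from the frame $\binom IZ$. Multiplying a frame on the right by a matrix $A$ multiplies this average by $|\det A|^q$. While $\Psi$ is invertible we have
\be\label{riccati}
dZ=-(Z^2+E)\,d\tau+dB,\qquad d\log|\det\Psi|=\Tr Z\,d\tau .
\ee
The generator of $B$ is $T$ times the Laplacian, and $F_\tau$ depends only on the eigenvalues of $Z$. At distinct finite $x_k$ the backward Kolmogorov equation therefore reads
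\be\label{K}
\partial_\tau F_\tau=\mathcal KF_\tau,\qquad
\mathcal K=\sum_k\Big[T\partial_k^2+\Big(\frac2N\sum_{l\ne k}\frac1{x_k-x_l}-2b(x_k)\Big)\partial_k+qx_k\Big].
\ee
The passage of eigenvalues through infinity is encoded in the smoothness of $u_\tau$ on the torus. We shall not need the eigenvalue process itself.

\subsection{The stationary profile at $N=\infty$}\label{sec:profile}
From \eqref{y},
\be\label{basic}
2p\rho=j,\qquad p^2-\pi^2\rho^2=V+\nu,\qquad y=b-\frac{1+\kappa}x+\frac w{x^2}+O(x^{-3}).
\ee
The expansion is locally uniform in the parameters, so all the integrals above are continuous up to $j=0$.

Fix $j\ge0$. As $\nu$ increases, $\int\rho$ decreases from $\infty$ to $0$, strictly as long as it is positive. Thus $\int\rho=1$ determines a continuous function $\nu(j)$, and we put $\theta(j)=\Re\cA(\nu(j)+i\pi j)$. For $j>0$ the derivative $\cA'=\frac12\int dx/y$ lies in the open fourth quadrant. Along the curve $\Im\cA=\pi$ we have $dw=d\theta/\cA'$, so $\theta(j)$ and $\nu(j)$ are strictly increasing. Since $p$ increases with $\nu$ and $j$, monotone convergence gives $\theta(j)\to\infty$ as $j\to\infty$. Hence $\theta(j)$ maps $[0,\infty)$ onto $[\theta_c,\infty)$, which justifies the definition of $w$. The point $w$ depends continuously on $(\kappa,\theta,E)$, and analytically in the flowing phase.

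In that phase, differentiate the second identity of \eqref{basic}, multiply by $\rho$ and integrate. The result is $j\,d\theta-2\pi^2\int\rho^2d\rho=d\nu-\gamma\,d\kappa$, that is,
\be\label{dSigma}
d\Sigma=\gamma\,d\kappa+j\,d\theta .
\ee
In the confined phase $\pi\rho=\sqrt{(-V-\nu)_+}$ minimises $(V+\nu)\varrho+\frac{\pi^2}3\varrho^3$ pointwise. Therefore
\be\label{TF}
\Sigma_c(\kappa)=-\min_{\varrho\ge0,\ \int\varrho=1}\int\Big(V\varrho+\frac{\pi^2}3\varrho^3\Big)dx ,
\ee
and \eqref{dSigma} holds in the interior of that phase as well.

For a finite measure $\mu$ and $\eta>0$ we write
\[
G_\mu(z)=\int\frac{\mu(dx)}{z-x},\qquad G_\mu(x+i\eta)=H\mu_\eta(x)-i\pi\mu_\eta(x).
\]
Thus $\mu_\eta$ is the Poisson smoothing of $\mu$, and $Hf(x)=\mathrm{p.v.}\int\frac{f(x')}{x-x'}dx'$. We call a probability density $\rho$ {\it regular} if $(1+x^2)\rho$ is positive and real analytic on $\hat\R$. By \eqref{basic} this holds in the flowing phase, uniformly on compact sets of parameters. For regular $\rho$, analyticity of $G_\rho^2$ and $G_\rho^3$ gives the first two of the classical identities
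\be\label{hilbert}
2H(\rho H\rho)=(H\rho)^2-\pi^2\rho^2,\qquad \int\rho(H\rho)^2=\frac{\pi^2}3\int\rho^3,\qquad \int\rho\,(H\rho)'=X ,
\ee
and the third follows from Plancherel's theorem.

\medskip\noindent{\bf The typical profile.}
Let $\kappa=0$ and $E>E^*$. Then $V'(z)=z^3+Ez-1$, and $z_0$ is a double root of $V+w_0$. The real root of $V'$ is $|z_0|^{-2}=-2\Re z_0$, which gives $\Im w_0=(\Im z_0)^3/|z_0|^2>0$.

For $\Im w>0$ the polynomial $V+w$ has no real root. By continuity from large $w$ it has exactly two roots in the upper half-plane. For $w=w_0$ they coincide, so $y$ continues analytically to that half-plane. Closing the contour in \eqref{y} gives $\cA(w_0)=i\pi$. Thus $(0,0)$ is a flowing point. Its profile $\rho_0$ has $G_{\rho_0}=b-y$, which is the stationary solution of \cite{AD}. Moreover
\be\label{typical}
\gamma(0,0)=-\Re w_0,\qquad j_0:=j(0,0)=\frac{\Im w_0}\pi,\qquad G_{\rho_0}(z_0)=\frac1{2z_0},\qquad G_{\rho_0}'(z_0)=g_0 .
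\ee
The first formula is read off from the expansion \eqref{basic}. For the last one we used $y'(z_0)^2=V''(z_0)/2$. The sign of the root is fixed by the fact that $\cA'(w_0)=\pi i/y'(z_0)$ has positive real part.

\subsection{Separation of the current}
For the rest of this section $(\kappa,\theta)=(Tq,Th)$ and $E$ range over a compact subset of the flowing phase. Put
\[
\eps=T-\frac1N=\frac{2/\beta-1}N .
\]
In Sections 2.3--2.5 the quantities $V,\nu,j,p,\rho,\Sigma,X$ are evaluated at the shifted point $(\kappa+\eps,\theta)$, which is flowing for large $N$. The reason is the identity
\be\label{shift}
1+\kappa+\eps=T\Big(q+1+\frac\beta2(N-1)\Big).
\ee

Let $\phi'=p-b$, $\phi(0)=0$, and put $v_\tau=F_\tau\exp(T^{-1}\sum_k\phi(x_k))$. By \eqref{basic}, the form $\big(\phi'+(1+\kappa+\eps)\frac x{1+x^2}\big)dx$ is smooth on $\hat\R$. Its integral is $\Re\cA=\theta$, which cancels the jump of $h\alpha/2\pi$ at infinity. With \eqref{shift} this gives
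\be\label{vform}
v_\tau=u_\tau\,\varpi\,\exp\Big(N\sum_k\chi(\alpha_k)\Big),
\ee
where $\chi$ is smooth, periodic and uniformly bounded. We call $v$ {\it admissible} if $v/\varpi$ is positive, symmetric and smooth on the torus.

To conjugate \eqref{K} we use
\[
\phi'^2+2b\phi'=p^2-b^2,\qquad \phi''=p'-x,\qquad \frac{b(x)-b(x')}{x-x'}=\frac{x+x'}2 .
\]
The terms linear in $x_k$ combine according to \eqref{shift}, and the potential becomes $T^{-1}(p^2-V)=T^{-1}(\nu+\pi^2\rho^2)$. We obtain
\be\label{veq}
\partial_\tau v=\frac T{\Delta^\beta}\nabla\cdot(\Delta^\beta\nabla v)-\frac1{v\Delta^\beta}\sum_k\partial_k\big(p(x_k)v^2\Delta^\beta\big)+\frac1T\sum_k\big(\nu+\pi^2\rho(x_k)^2\big)v .
\ee
Both $\partial_x$ and $p\,\partial_x$ are smooth vector fields on $\hat\R$, and $v^2\Delta^\beta dx$ has a Lipschitz density on the torus. We may therefore integrate by parts without boundary terms. The transport term drops out of the energy balance:
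\be\label{energy}
\frac12\frac d{d\tau}\int v_\tau^2\Delta^\beta dx=\cE(v_\tau),\qquad
\cE(v):=\int\Big[-T|\nabla v|^2+\frac1T\sum_k\big(\nu+\pi^2\rho(x_k)^2\big)v^2\Big]\Delta^\beta dx .
\ee

\subsection{An energy inequality for the Dyson gas}\label{sec:upper}
Let $\mu=\frac1N\sum_k\delta_{x_k}$ and $\delta=\mu-\rho$. For a function $f$ and a signed measure $m$ put
\[
\sD f[m]=\iint\frac{f(x)-f(x')}{x-x'}\,m(dx)\,m(dx').
\]
Define a field and a distance from $\mu$ to $\rho$ by
\be\label{field}
\varphi_\mu=H\rho+H\delta_{2\eta},\qquad \cC(\mu)=\int(\rho_\eta+\mu_\eta)\,\delta_\eta^2\,dx .
\ee
Only the deviation $\delta$ is smoothed in $\varphi_\mu$, and $\eta$ will be a fixed number. The point of the next lemma is that this smoothing costs nothing.

\begin{lemma}\label{lem:key}
Let $\rho$ be regular and let $\eta>0$ be small enough, depending on $\rho$. Every finitely supported probability measure $\mu$ satisfies
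\begin{gather}
\sD\varphi_\mu[\mu]-\int\varphi_\mu^2\,d\mu\ \ge\ \pi^2\int\rho^2d\mu-\frac{2\pi^2}3\int\rho^3dx+\cC(\mu),\label{keya}\\
\Big|\int\varphi_\mu'\,d\mu-X\Big|\le C\,\cC(\mu)^{1/2},\qquad |G_\delta(z)|+|G_\delta'(z)|\le C\,\cC(\mu)^{1/3}\quad(\Im z\ge2\eta).\label{keyb}
\end{gather}
The constants $\eta$ and $C$ can be chosen uniformly on compact subsets of the flowing phase.
\end{lemma}

The proof is in Appendix~\ref{app:key}. Let $v$ be admissible. Expand the inequality
\[
0\le\sum_k\int\big(T\partial_kv+\varphi_\mu(x_k)v\big)^2\Delta^\beta dx
\]
and integrate the cross term by parts. Taking into account the dependence of $\mu$ on $x_k$, we have
\[
\partial_k[\varphi_\mu(x_k)]=\varphi_\mu'(x_k)-\frac1{4N\eta^2},\qquad
\beta T\sum_{k<l}\frac{\varphi_\mu(x_k)-\varphi_\mu(x_l)}{x_k-x_l}=N\sD\varphi_\mu[\mu]-\int\varphi_\mu'd\mu .
\]
Hence
\[
\frac{T^2}N\int|\nabla v|^2\Delta^\beta dx\ \ge\ \int\Big[\sD\varphi_\mu[\mu]-\int\varphi_\mu^2d\mu+\eps\int\varphi_\mu'd\mu-\frac T{4N\eta^2}\Big]v^2\Delta^\beta dx .
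\]
Insert Lemma~\ref{lem:key} and use $C|\eps|\cC^{1/2}\le\frac12\cC+C'N^{-2}$. The term $\pi^2\int\rho^2d\mu$ cancels against the potential in $\cE$. Since $N/T=\frac\beta2N^2$, we conclude that
\be\label{upper}
\cE(v)\le\int\Big[\lambda_N+C-\frac\beta4N^2\cC(\mu)\Big]v^2\Delta^\beta dx,\qquad \lambda_N:=\frac\beta2N^2(\Sigma-\eps X).
\ee
Together with \eqref{vform}, \eqref{energy} and the Cauchy--Schwarz inequality this gives
\be\label{uupper}
\log\int u_L\,dP_\circ\le L(\lambda_N+C)+CN^2 .
\ee

\subsection{The transported circular ensemble}
Let $s(x)=\int_{-\infty}^x\rho$. It is a smooth diffeomorphism from $\hat\R$ to $\R/\mathbb Z$. Let $P_*=v_*^2\Delta^\beta dx$ be the law under which the angles $2\pi s(x_k)$ have distribution $P_\circ$. Then
\[
v_*\ \propto\ \prod_k\rho(x_k)^{1/2}\prod_{k<l}\Big|\frac{\sin\pi(s(x_k)-s(x_l))}{x_k-x_l}\Big|^{\beta/2}
\]
is admissible. By \eqref{basic}, $p\,\partial_x=\frac j2\partial_s$. The transport in \eqref{veq} is thus a rigid rotation of the angles, and it preserves $P_*$.

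Divide \eqref{veq} by $v$ and integrate against $P_*$. The transport term gives $-2\int\sum_kp(x_k)\partial_k\log(v/v_*)\,dP_*=0$. The diffusion term gives
\[
T\int\big(|\nabla\log v|^2-2\nabla\log v\cdot\nabla\log v_*\big)dP_*\ \ge\ -T\int|\nabla\log v_*|^2dP_* .
\]
Since $v_\tau/v_0=u_\tau$, it follows that
\be\label{ulower}
\log\max u_L\ \ge\ \int\log u_L\,dP_*\ \ge\ L\,\cE(v_*).
\ee

It remains to compute $\cE(v_*)$. The kernel
\[
k(x,x')=\pi\rho(x)\cot\pi\big(s(x)-s(x')\big)-\frac1{x-x'}
\]
is smooth on $\hat\R^2$. It satisfies $k(x,x)=\rho'/2\rho$ and $\int k(x,x')\rho(x')dx'=-H\rho(x)$, and
\be\label{cubic}
\frac{T^2}N|\nabla\log v_*|^2=\int\Big[\int k(x,x')\mu(dx')+\eps\,k(x,x)\Big]^2\mu(dx).
\ee

Let $\hat\mu_m=\int e^{2\pi ims}d\mu$ for $m\ne0$. Under $P_*$ it has mean zero and mean square at most $Cm^2/N^2$. For $|m|\ge N$ the bound is trivial. For $|m|<N$, condition on the sum of the angles modulo $2\pi$. The conditional mean vanishes by invariance under rotation by $2\pi/N$. The conditional law lives on a simplex of ordered angles, where minus the logarithm of its density has Hessian at least $\beta N/4$. The Brascamp--Lieb inequality \cite{BL} bounds the variance by $4/(\beta N)$ times the squared gradient, which equals $m^2/N$.

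Now substitute $\mu=\rho+\delta$ in \eqref{cubic} and expand the smooth kernels in Fourier series. The terms linear in $\delta$ have mean zero. The quadratic and cubic terms have mean $O(N^{-2})$. By \eqref{hilbert} the mean of \eqref{cubic} is therefore
\[
\int\Big(-H\rho+\eps\frac{\rho'}{2\rho}\Big)^2\rho\,dx+O(N^{-2})=\frac{\pi^2}3\int\rho^3+\eps X+O(N^{-2}).
\]
Each $x_k$ has density $\rho$ under $P_*$, so $\cE(v_*)=\lambda_N+O(1)$.

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
By \eqref{bc}, \eqref{uupper} and \eqref{ulower}, $\log Y_L=L\lambda_N+O(L+N^2)$. Undo the shift of $\kappa$ by Taylor's formula and \eqref{dSigma}. Since $\frac\beta2N^2\eps=(1-\frac\beta2)N$, this gives the stated expression.
\end{proof}

\section{Growth rates, rate functions and phase diagram}\label{sec:rates}

\subsection{Determination of $\Sigma$ in the confined phase}
We prove Theorem~\ref{th:main}. Fix $\kappa\ge0$ and let $f_{N,L}(\theta)=\frac2{\beta N^2L}\log Y_L$. This function is convex, and it is nondecreasing because $\cN_L\ge0$. By Theorem~\ref{th:sharp} it converges to $\Sigma(\kappa,\cdot)$ on $(\theta_c,\infty)$. By convexity and \eqref{dSigma} its derivative converges there to $j$. For $\theta\le\theta_c<\theta_1$,
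\[
f_{N,L}(\theta_1)-(\theta_1-\theta)f_{N,L}'(\theta_1)\ \le\ f_{N,L}(\theta)\ \le\ f_{N,L}(\theta_1).
\]
Let $N,L\to\infty$ and then $\theta_1\downarrow\theta_c$. Since $j\to0$, both bounds tend to $\Sigma_c(\kappa)$. \qed

\subsection{Legendre transforms and the rate functions}
Being a limit of convex functions, $\Sigma$ is convex on $\kappa\ge0$. On a dense open set its gradient is the continuous function $(\gamma,j)$, so $\Sigma$ is continuously differentiable for $\kappa>0$. By \eqref{dSigma}, $\Sigma(0,\cdot)$ is continuously differentiable on $\R$. The G\"artner--Ellis theorem now gives Theorem~\ref{th:rates}(a).

The upper bound in (b) is Markov's inequality. For the lower bound, take $\varrho$ uniform on $[a,a+1]$ in \eqref{TF}. This gives $\Sigma(\kappa,0)\ge\Sigma_c(\kappa)\ge a\kappa-C_a$ for every $a$. Hence each ${\sf e}'>{\sf e}$ equals $\gamma(\kappa,0)$ for some $\kappa>0$. Under the law tilted by $|\det|^q$, the variable $\log|\det|/(NL)$ converges in probability to ${\sf e}'$, by differentiability of $\Sigma$ at that point. Undoing the tilt gives the lower bound $\Sigma(\kappa,0)-\kappa{\sf e}'$. Let ${\sf e}'\downarrow{\sf e}$.

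\medskip\noindent{\bf Absence of levels.}
By (a) and \eqref{TF}, the upper limit in (c) is at most $-\Phi(E)$. The lower bound needs a separate argument, because we ask for no level at all.

Let $\varrho$ be a smooth compactly supported probability density and put
\[
U(x)=2\int\log|x-x'|\,\varrho(x')dx'+U_1(x).
\]
Here $U_1\ge0$ is smooth, vanishes on the support of $\varrho$, and equals $x^2$ for large $|x|$. Let $Z$ be the stationary solution of $dZ=-U'(Z)d\tau+dB$. Its law is proportional to $e^{-\frac\beta2N\Tr U(Z)}dZ$. By construction $\varrho$ is the equilibrium measure of $U$, so the empirical spectral measure of $Z$ converges to $\varrho$ \cite[Section 2.6]{AGZ}. Since $U'(x)-2x$ is bounded, $Z$ stays within bounded operator norm of a stationary matrix Ornstein--Uhlenbeck process. All moments of $\|Z\|$ are therefore bounded in $N$.

Start the Riccati equation \eqref{riccati} from the same law, independently of the noise. Girsanov's theorem and Jensen's inequality show that the probability of no explosion before $L$ is at least
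\[
\exp\Big(-\frac L{4T}\,\overline{\Tr\big(Z^2+E-U'(Z)\big)^2}\Big)=\exp\Big(-\frac\beta2N^2L\Big[\int(b-H\varrho)^2\varrho\,dx+o(1)\Big]\Big).
\]
Whenever \eqref{riccati} has a self-adjoint solution on $[0,L]$, the form of $\mathcal H-E$ equals $\int|\psi'-Z\psi|^2$, so $\cN_L=0$. Finally $\int2b\varrho H\varrho=\int x\varrho$. With the second identity in \eqref{hilbert}, the last integral in the display is thus the functional in \eqref{Phi}. Mollifying its minimiser, which is continuous and compactly supported, proves the limit in (c).

\subsection{Phase diagram}
We prove (d). Let $E>E^*$ and $\kappa\ge0$. Then $V$ has a single real critical point. At the real point $w=\nu$ we may therefore write
\[
V+\nu=\tfrac14\big((x-m)^2-r^2\big)\big((x+m)^2+d^2\big),\qquad r,d>0 .
\]
Comparing the coefficients of $x$ gives $m(r^2+d^2)=2(1+\kappa)$, so $m>0$. The roots are simple, so $\nu$, $\theta_c$ and $\Sigma_c$ are analytic in $\kappa$. Differentiating $\cA=\theta_c+i\pi$ gives
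\[
\int_{|x-m|<r}\frac{\nu'-x}{\sqrt{|V+\nu|}}\,dx=0,\qquad \theta_c'=\frac12\,\PV\int_{|x-m|>r}\frac{\nu'-x}{\sqrt{V+\nu}}\,dx .
\]
Pair the points $x=m\pm t$, and put
\[
A_\pm=\sqrt{(t\pm2m)^2+d^2},\qquad \omega(t)=t\,\frac{A_+-A_-}{A_++A_-}=\frac{(A_+-A_-)^2}{8m}.
\]
The function $\omega$ is strictly increasing for $t>0$, by strict convexity of $\sqrt{t^2+d^2}$. The first equation says that $\bar\omega=m-\nu'$ is a weighted average of $\omega$ over $(0,r)$. The second becomes
\[
\theta_c'(\kappa)=\int_r^\infty\big(\omega(t)-\bar\omega\big)\Big(\frac1{A_+}+\frac1{A_-}\Big)\frac{dt}{\sqrt{t^2-r^2}}\ >\ 0 .
\]
As $\kappa\to\infty$, the condition $\int\rho=1$ forces $\kappa^{-1/3}(m,r,d)\to(1,0,\sqrt2)$. The last integral is invariant under a common rescaling of $m,r,d$, so Fatou's lemma gives $\liminf\theta_c'>0$. We saw in Section~\ref{sec:profile} that $\theta_c(0)<0$. Hence $\theta_c$ has exactly one positive zero $\kappa_c$, and it is simple.

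Because the roots are simple, $\cA'$ is continuous up to the real point $w=\nu$, where its imaginary part is negative. Thus $\partial_\theta j=\pi^{-1}\Im(1/\cA')$ has a positive limit at the phase boundary. For $\kappa<\kappa_c$ we have $\Sigma(\kappa,0)-\Sigma_c(\kappa)=\int_{\theta_c(\kappa)}^0j\,d\theta$, and (d) follows.

\subsection{The edge of the spectrum}
Let $\kappa=0$, $e=E-E^*>0$ and $c_0=2^{-1/3}$. Since $I'(j)=\theta(j)$ and $I(j_0)=0$,
\be\label{Phiint}
\Phi(E)=-\int_0^{j_0}\theta(j)\,dj .
\ee
Substitute $x=-c_0-\sqrt e\,t$ and $w=-V(-c_0)+c_0e^{3/2}\lambda$. Then, exactly,
\[
V+w=c_0e^{3/2}\big(P_e(t)+\lambda\big),\qquad P_e(t)=t^3+t+\frac{\sqrt e}{4c_0}(t^4+2t^2).
\]
The point $w_0$ corresponds to a value $\lambda_e$ which tends to $\lambda_0=2i/\sqrt{27}$ as $e\to0$. From $\cA(w_0)=i\pi$ we get
\[
\cA(w)-i\pi=c_0^{1/2}e^{5/4}a_e(\lambda),\qquad a_e(\lambda)=\int_\R\Big(\sqrt{P_e+\lambda}-\sqrt{P_e+\lambda_e}\Big)dt .
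\]

Both roots lie in the first quadrant and $\lambda_e$ stays away from the real axis. For bounded $\lambda$ the integrand is therefore $O(|P_e|^{-1/2})$. The polynomial $P_e$ has one large root $t_1$, of order $e^{-1/2}$, and $|P_e|\ge C^{-1}|t|^3|1-t/t_1|$ for $|t|\ge2$. The region $|t|>R$ thus contributes $O(R^{-1/2}+e^{1/4})$. It follows that $a_e\to a_0$ locally uniformly in the closed upper half-plane.

On each line $\Im\lambda=\sigma\ge0$ the function $\Im a_0$ decreases strictly from $+\infty$ to $-\infty$, by monotone convergence. Let $\lambda(\sigma)$ be its zero. By monotonicity the corresponding zeros of $\Im a_e$ converge to it, locally uniformly in $\sigma$. As in Section~\ref{sec:profile}, $a_0(\lambda(\sigma))$ is strictly increasing, and it vanishes at $\sigma=2/\sqrt{27}$. Since $\pi j=c_0e^{3/2}\sigma$, formula \eqref{Phiint} gives $\Phi\sim C_*e^{11/4}$, where
\be\label{Cstar}
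C_*=-\frac1{\sqrt2\,\pi}\int_0^{2/\sqrt{27}}a_0(\lambda(\sigma))\,d\sigma\ >\ 0 .
\ee
By its probabilistic meaning $\Phi$ is nonnegative and nondecreasing in $E$, so it vanishes for $E\le E^*$. This completes the proof of Theorem~\ref{th:rates}. \qed

\subsection{Explicit solution for bounded $q$ and $h$}
We prove Theorem~\ref{th:gauss}, using the term $-\frac\beta4N^2\cC$ in \eqref{upper}. Consider the trial function
\[
\tilde F=\exp\sum_kf(x_k),\qquad f(x)=\Re[\zeta\log(x-z_0)].
\]
Replacing $z_0$ by $i$ would give the initial datum $F_0$. Hence $\log(\tilde F/F_0)$ is smooth on the torus and is $O(N)$.

Write $G=G_\mu(z_0)$ and $G'=G_\mu'(z_0)$. Then $\sD f'[\mu]=-\Re(\zeta G^2)$. Using $z_0^2+E=1/z_0$, we find from \eqref{K} that
\[
\frac{\mathcal K\tilde F}{\tilde F}=-N\Re\Big[\zeta w_0+\zeta\Big(G-\frac1{2z_0}\Big)^2\Big]+\Big(\frac2\beta-1\Big)\Re(\zeta G')-\frac1\beta\Big[|\zeta|^2\frac{\Im G}{\Im z_0}+\Re(\zeta^2G')\Big].
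\]
By \eqref{typical}, the value of the right side at $\mu=\rho_0$ is the explicit part of \eqref{gauss}. Call it $\tilde\lambda$, and write $\mathcal K\tilde F=(\tilde\lambda+R)\tilde F$.

We use the profile $\rho$ of Section~\ref{sec:upper}, with $2\eta<\Im z_0$. Its parameters are within $O(1/N)$ of $(0,0)$, so \eqref{keyb} gives
\be\label{R}
|R|\le C\big(N\cC^{2/3}+\cC^{1/3}+N^{-1}\big)\le CN^{-1/3}\big(1+N^2\cC\big).
\ee
Theorem~\ref{th:sharp} at $q=h=0$, where $Y_L=1$, shows that $\lambda_N=O(1)$ at that point. Taylor's formula and \eqref{dSigma} then give
\[
\lambda_N=N\big(q\gamma(0,0)+hj_0\big)+O(1)=\tilde\lambda+O(1).
\]

Let $Q_\tau=e^{-\tau\tilde\lambda}F_\tau/\tilde F$. It solves $\partial_\tau Q=(\tilde{\mathcal L}+R)Q$, where $\tilde{\mathcal L}$ is a diffusion operator without zeroth order term. For real $\ell$ with $|\ell|\ge1$, convexity of the power function gives $\partial_\tau Q^\ell\le(\tilde{\mathcal L}+\ell R)Q^\ell$. Equivalently,
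\[
\partial_\tau(\tilde FQ^\ell)\le\big(\mathcal K-\tilde\lambda+(\ell-1)R\big)(\tilde FQ^\ell).
\]
The function $\tilde FQ^\ell\exp(T^{-1}\sum\phi)$ is admissible, so the energy estimate \eqref{energy}, \eqref{upper} applies to it, with the extra potential $(\ell-1)R-\tilde\lambda$. Take $\ell=\pm c_1N^{1/3}$ with $c_1>0$ small. By \eqref{R}, $|(\ell-1)R|\le1+\frac\beta4N^2\cC$. We obtain
\[
\int Q_L^{2\ell}\,dP_\circ\le e^{CL+CN^2}.
\]
The positive choice of $\ell$ gives $\int Q_LdP_\circ\le\exp(CLN^{-1/3}+CN^2)$. The negative choice gives $\max Q_L\ge\exp(-CLN^{-1/3}-CN^2)$. Since $u_L=e^{L\tilde\lambda+O(N)}Q_L$, the theorem follows from \eqref{bc} on letting $L\to\infty$. \qed

\appendix

\section{Transfer matrices and boundary conditions}\label{app:bc}

We prove Lemma~\ref{lem:bc}. For $\beta=4$ we use the complex representation of quaternion matrices, which only changes constants.

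\subsection{Reminder on oscillation theory}
The pair $(\psi,\psi'-B\psi)$ solves a linear system whose coefficients are polynomials in $B$ and $E$. The transfer matrix and the levels depend continuously on the path $B$ in the uniform norm.

For a smooth potential the matrix oscillation theorem \cite{BK} says the following. The eigenvalues of $\mathcal U$ pass through $1$ only counterclockwise. The number of passages in $(0,L)$ is the number of levels below $E$, when the left boundary condition is given by the initial frame and the right one is Dirichlet. Changing the condition at one point changes this number by at most $N$. By approximation, for every initial frame,
\be\label{osc}
|\Theta_L-\cN_L|\le CN .
\ee

The form of $\mathcal H$ is at least $\frac12\int|\psi'|^2-2\sup\|B\|^2\int|\psi|^2$. Hence $\cN_L\le CNL(1+\sup\|B\|)$, and $\Theta_L$ has Gaussian tails. Each derivative of $\vol(\sM_\tau\sF)^qe^{h\Theta_\tau}$ with respect to the frame $\sF$ is locally bounded by this quantity times a power of $\|\sM_\tau\|=\|\sM_\tau^{-1}\|$. The latter has all moments, because $\sM_\tau$ solves a linear stochastic equation. This proves the smoothness of $u_\tau$ and justifies the backward equation \eqref{K}.

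\subsection{Comparison with singular values}
A transfer matrix at real energy preserves the form $\Im\psi^*\psi'$. It can therefore be written $\sM=k_1\diag(\sigma,\sigma^{-1})k_2$, where $k_1,k_2$ are unitary and preserve that form, and $\sigma=\diag(\sigma_1,\dots,\sigma_N)\ge1$. Put $\Pi(\sM)=\prod_k\sigma_k$ and
\[
S_L=\overline{\Pi(\sM_L)^q\,e^{h\cN_L}} .
\]
Clearly $Y_L\le S_L$, and \eqref{osc} gives $\max u_L\le e^{CN^2}S_L$. It suffices to prove
\be\label{two}
S_L\le e^{CN^2}\int u_L\,dP_\circ,\qquad S_{L-2}\le e^{CN^2}Y_L .
\ee
These bounds imply \eqref{bc}. They also give the existence of the limit in \eqref{Y}, since $S_{L+L'}\le e^{|h|N}S_LS_{L'}$.

We use the following observation. Suppose that a complex $2N\times N$ matrix $\sF$ satisfies
\be\label{pos}
|\sF a|\le C_1|a|,\qquad |\Im\psi^*\psi'|\ge|a|^2/C_1\qquad\text{for all }\textstyle\binom\psi{\psi'}=\sF a .
\ee
Then $|\psi|\ge|a|/C_1^2$, so the upper block of $\sF$ has determinant of modulus at least $C_1^{-2N}$. The matrix $k_2\sF$ also satisfies \eqref{pos}. Consequently
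\be\label{volbound}
\vol(\sM\sF)\ge C_1^{-2N}\,\Pi(\sM).
\ee

Shift all the angles by $\vartheta$. Then $\sF_{\alpha+\vartheta}=e^{-i\vartheta/2}(\sF_++e^{i\vartheta}\sF_-)$, where $\sF_\pm=\frac12\binom{\pm iI}{I}\diag(e^{\mp i\alpha_k/2})$. The matrix $\sF_+$ satisfies \eqref{pos}, and $\log\vol(\sM(\sF_++z\sF_-))$ is subharmonic in $z$. Hence the average over $\vartheta$ of $\log\vol(\sM\sF_{\alpha+\vartheta})$ is at least $\log\Pi(\sM)-CN$. Jensen's inequality, \eqref{osc} and the rotation invariance of $P_\circ$ give the first bound in \eqref{two}.

\subsection{The Dirichlet determinant}
Let $\sM$ and $\cN'$ be the transfer matrix and the Dirichlet level count of $[1,L-1]$. Let $\mathcal G$ be the event that the increments of $B$ have operator norm at most $C_0$ on both $[0,1]$ and $[L-1,L]$. It is independent of $(\sM,\cN')$. By Doob's inequality it has probability at least $\frac12$ for a suitable $C_0$ independent of $N$.

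Subtract a scalar $\xi\in\mathbb C$ from the potential on the two end intervals, and let $d(\xi)$ be the resulting value of $\det\Psi(L)$. We work on $\mathcal G$. Gronwall's inequality for the pair $((1+|\xi|)^{1/2}\psi,\psi'-B\psi)$ bounds the two end transfer matrices and their inverses by $e^{C(1+|\xi|)^{1/2}}$. So $d$ is entire and
\be\label{dupper}
|d(\xi)|\le\Pi(\sM)\,e^{CN(1+|\xi|)^{1/2}} .
\ee

Now take $\xi=i$ and $\psi=\Psi a$. The quantity $-\Im\psi^*\psi'$ vanishes at $0$. Its derivative is $|\psi|^2$ on the end intervals and zero between them. On either end interval, $\int|\psi|^2$ is at least $C^{-1}(|\psi|^2+|\psi'|^2)$ evaluated at either endpoint. Indeed, on $[0,\tau_0]$ the system gives
\[
\|\psi(0)+\tau\psi'(0)\|_{L^2}\le C\|\psi\|_{L^2}+C\tau_0^{5/2}\big(|\psi(0)|+|\psi'(0)|\big).
\]
The left side is at least $C^{-1}\tau_0^{3/2}(|\psi(0)|+|\psi'(0)|)$, and we fix $\tau_0$ small.

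It follows that $\binom\Psi{\Psi'}(1)$ satisfies \eqref{pos}. It also follows that $|\psi(L)||\psi'(L)|\ge C^{-1}(|\psi(L)|^2+|\psi'(L)|^2)$, so that $|\psi'(L)|\le C|\psi(L)|$. With \eqref{volbound} we get
\[
|d(i)|\ge e^{-CN}\vol\textstyle\binom\Psi{\Psi'}(L)\ge e^{-C'N}\,\Pi(\sM).
\]

By \eqref{dupper}, the Poisson inequality $\log|d(i)|\le\int\log|d(\xi)|\frac{d\xi}{\pi(1+\xi^2)}$ holds. Bound the part $|\xi|>1$ by \eqref{dupper} and apply Jensen's inequality to the rest:
\[
\int_{-1}^1|d(\xi)|^q\,\frac{2\,d\xi}{\pi(1+\xi^2)}\ \ge\ e^{-CNq}\,\Pi(\sM)^q .
\]
For $\xi\in[-1,1]$ the level count of the shifted operator differs from $\cN'$ by at most $CN$, by Dirichlet decoupling at $1$ and $L-1$. On $\mathcal G$ the Cameron--Martin density of the shift is $e^{O(N^2)}$. Multiply the last inequality by $e^{h\cN'}1_{\mathcal G}$ and average. This gives the second bound in \eqref{two}. \qed

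\section{An inequality for the resolvent}\label{app:key}

We prove Lemma~\ref{lem:key}. Fix $\eta_0>0$ such that $\rho$ is holomorphic, with $|\rho|+|\rho'|\le C/(1+|z|^2)$, in the strip $|\Im z|\le\eta_0$. Take $\eta\le\eta_0/2$. Deforming the contour shows that $G_\rho$ is holomorphic near the closed upper half-plane, including infinity. Hence, uniformly in real $x$,
\be\label{rhoeta}
\rho(x+i\eta)=\rho(x)(1+O(\eta)),\qquad \rho_\eta(x)=\rho(x)(1+O(\eta)).
\ee
Put $D=G_\delta$, which is $O(z^{-2})$ at infinity, and $D_m(x)=D(x+im\eta)$. Put $g=H\delta_\eta=\Re D_1$, so that $\varphi_\mu=H\rho+g_\eta$. We use the representation
\be\label{contour}
Hf(x)=-\Re\int_{\R+i\eta}\frac{f(z)}{z-x}\,dz ,
\ee
valid for $f$ real on $\R$, holomorphic and $O(z^{-2})$ in $0\le\Im z\le\eta$. We also use the polarisation formula
\be\label{polar}
\sD f[\mu]=\sD f[\delta]+2\int\big(fH\rho-H(f\rho)\big)d\mu-\sD f[\rho],\qquad \sD f[\rho]=2\int f\rho H\rho=-2\int\rho H(f\rho).
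\ee

\subsection{Reduction to a quadratic form}
Take $f=H\rho$ in \eqref{polar}. By \eqref{hilbert} and \eqref{contour},
\be\label{B1}
\sD(H\rho)[\mu]-\int(H\rho)^2d\mu=\pi^2\int\rho^2d\mu-\frac{2\pi^2}3\int\rho^3-\Re\int\rho(x+i\eta)D_1^2\,dx .
\ee
Next take $f=g_\eta$. Its holomorphic continuation at $x+i\eta$ is $\frac12(D_3+D_1^*)$, where the star denotes complex conjugation. The Poisson formula $g_\eta(x)=-\frac1\pi\Im\int\frac{g(t)dt}{t+i\eta-x}$ gives $\sD g_\eta[\delta]=-\frac1\pi\int g\Im D_1^2=2\int g^2\delta_\eta$. Therefore
\be\label{B2}
\sD g_\eta[\mu]-2\int g_\eta H\rho\,d\mu=\sD g_\eta[\delta]-2\int H(\rho g_\eta)\,d\delta
=2\int g^2\delta_\eta+\Re\int\rho(x+i\eta)(D_3+D_1^*)D_1\,dx .
\ee
Jensen's inequality and the identity $\int D_1^3dx=0$ give
\be\label{B3}
\int g_\eta^2\,d\mu\le\int g^2(\rho_\eta+\delta_\eta)\,dx,\qquad \int g^2\delta_\eta=\frac{\pi^2}3\int\delta_\eta^3 .
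\ee
Adding \eqref{B1}--\eqref{B3}, we find that the left side of \eqref{keya} is at least
\be\label{B4}
\pi^2\int\rho^2d\mu-\frac{2\pi^2}3\int\rho^3+\frac{\pi^2}3\int\delta_\eta^3+\mathcal Q(D),
\ee
where
\[
\mathcal Q(D)=\Re\int\rho(x+i\eta)\big[|D_1|^2+D_1(D_3-D_1)\big]dx-\int\rho_\eta(\Re D_1)^2dx .
\]

\subsection{Estimate of the quadratic form}
The form $\mathcal Q$ does not change when a real constant $t$ is added to $D$. Indeed, the coefficient of $t^2$ is $1-1=0$, and the coefficient of $t$ is $2\int\rho g_\eta-2\int\rho_\eta g=0$. We may thus replace $D$ by $\tilde D=D-\Re D(i+i\eta)$.

The function $\Re\tilde D^2$ is bounded and harmonic in $\Im z>\eta$, and it is nonpositive at $i+i\eta$. The Poisson formula at that point gives
\be\label{norm}
\|\tilde D\|^2:=\int\frac{|\tilde D_1|^2}{1+x^2}\,dx\ \le\ 2\pi^2\int\frac{\delta_\eta^2}{1+x^2}\,dx\ \le\ C\int\rho_\eta\delta_\eta^2\,dx .
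\ee
The function $\tilde D(z)/(z+i)$ belongs to the Hardy space $H^2$ of $\Im z>\eta$, with norm at most $\|\tilde D\|$. On every line $\Im z\in[\eta_0,2\eta_0]$, both $\tilde D/(z+i)$ and $\tilde D'/(z+i)$ therefore have $L^2$ norm at most $C\|\tilde D\|$. These constants do not depend on $\eta$.

The term of $\mathcal Q$ that contains $D_3-D_1$ is the real part of
\[
\int_{\R+i\eta}\rho(z)\,\tilde D(z)\big(\tilde D(z+2i\eta)-\tilde D(z)\big)dz .
\]
Its integrand is holomorphic. Moving the contour to $\R+i\eta_0$ shows that it is $O(\eta\|\tilde D\|^2)$. In the remaining terms we use \eqref{rhoeta} and $|\tilde D_1|^2-(\Re\tilde D_1)^2=\pi^2\delta_\eta^2$. With \eqref{norm},
\[
\mathcal Q(D)=\big(\pi^2+O(\eta)\big)\int\rho_\eta\delta_\eta^2\,dx .
\]
Since $\delta_\eta=\mu_\eta-\rho_\eta$, the last two terms of \eqref{B4} add up to
\[
\frac{\pi^2}3\int\big((2+O(\eta))\rho_\eta+\mu_\eta\big)\delta_\eta^2\,dx ,
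\]
which is at least $\cC(\mu)$ for small $\eta$. This proves \eqref{keya}.

\subsection{The remaining bounds}
From now on $\eta$ is fixed. By \eqref{hilbert}, \eqref{contour}, the identity $\int\rho'=0$, and the symmetry of the operator $f\mapsto(Hf)'$,
\[
\int\varphi_\mu'\,d\mu-X=-\Re\int\rho'(x+i\eta)\tilde D_1\,dx+\int\delta_\eta\,(H\mu_\eta)'\,dx .
\]
The first term is $O(\|\tilde D\|)=O(\cC^{1/2})$. In the second, $|(H\mu_\eta)'|\le|G_\mu'(x+i\eta)|\le\pi\mu_\eta/\eta$, so the Cauchy--Schwarz inequality bounds it by $\pi\cC^{1/2}/\eta$.

Finally, the Hilbert transform is bounded on $L^3$, so $\int|D_1|^3\le C\int|\delta_\eta|^3\le C\,\cC$. Cauchy's formula and H\"older's inequality then give the second bound in \eqref{keyb}. All the constants depend only on $\eta_0$, on a lower bound for $(1+x^2)\rho$, and on a bound for that function in a complex neighbourhood of $\hat\R$. \qed

\end{document}
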